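\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Regret for Online Exp-Concave Optimization with One Linear Optimization Step per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
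Over many convex sets a linear function can be minimized far more cheaply than a point can be projected. We ask how much regret an online learner must give up when its only access to the feasible set is one linear minimization per round. For smooth exp-concave losses, which include least squares and logistic regression, the answer is essentially none. We give a randomized algorithm with expected regret $O(n\log T+n\log^4 n)$ against an oblivious adversary, over every compact convex set in $\reals^n$. Up to the second term, this is the guarantee of the Online Newton Step with exact projections. The best published bound in this oracle model was $\tilde O((nT)^{2/3})$, and simulating the projections gives $\tilde O(n^2)$.

Smoothness and randomization are both necessary. Without smoothness we show that the minimax regret for exp-concave losses is $\tilde\Theta(\min\{T^{3/4},n^{3/2}\})$, and deterministic algorithms obey the same lower bound already for least squares. Our methods also give regret $O(\log T)+\tilde O(n)$ for strongly convex losses and $O(\sqrt T)+\tilde O(n)$ for smooth convex losses. Both additive terms are optimal up to logarithmic factors.
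\end{abstract}

\section{Introduction}

The standard algorithms for online convex optimization keep their decisions feasible by projecting. For sets such as matching polytopes, matroid polytopes and nuclear-norm balls, a projection costs much more than the minimization of a linear function. This has led to a model in which the learner sees the feasible set only through a linear optimization oracle, which it may call once per round \cite{KV,HK}. The basic question is whether such a learner can do as well as one that projects.

Garber and Hazan \cite{GH} gave a positive answer over polytopes, as far as the horizon $T$ is concerned. For strongly convex losses in $\reals^n$, the leading term of their regret is of order $n\mu^2\log T$, where $\mu$ is a condition number of the polytope. The parameter $\mu$ can be arbitrarily large and is not defined for general sets. In addition, the usual losses of regression and classification are not strongly convex, since each depends on a single linear form. They are exp-concave, and with projections they admit regret $O(n\log T)$ \cite{HAK}. With a linear optimization oracle, the best published bound that we know for such losses is $\tilde O((nT)^{2/3})$, and it assumes smoothness \cite{GKexp}.

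Our main result closes this gap. For smooth exp-concave losses over an arbitrary compact convex set, one oracle call per round suffices for expected regret $O(n\log T+n\log^4n)$. No geometric parameter of the set other than its diameter appears. The learner cannot afford to follow a projection-based method closely, because merely writing a given point as a convex combination of oracle answers may take $n$ calls.

We also identify when the oracle does have a polynomial price. If the losses are not smooth, the optimal dependence on the dimension rises from $n$ to $n^{3/2}$. A deterministic learner must pay $n^{3/2}$ even for least squares. Randomization is useless in online convex optimization with projections, but in the oracle model it saves a factor of about $\sqrt n$. Table \ref{tab} lists the bounds.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Losses & Projections & Previous & Batching & This paper\\ \hline
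Exp-concave, smooth & $n\log T$ & $(nT)^{2/3}$ \cite{GKexp} & $n^2\log^2T$ & $n\log T+n$\\ \hline
Exp-concave & $n\log T$ & $T^{3/4}$ \cite{HK} & $n^2\log^2T$ & $n\log T+n^{3/2}$\\ \hline
Strongly convex & $\log T$ & $T^{2/3}$ \cite{KG,WZ} & $n\log^2T$ & $\log T+n$\\ \hline
Convex, smooth & $\sqrt T$ & $\mathrm{poly}(n)T^{2/3}$ \cite{HM} & $\sqrt{nT\log T}$ & $\sqrt T+n$\\ \hline
\end{tabular}
\caption{Regret over general convex sets. The last three columns use $O(T)$ linear optimization steps. ``Batching'' is the simulation of projections described in Section \ref{sec:related}. In the last column the second summand hides a power of $\log(n\log T)$, and its exponent is optimal in every row.}
\label{tab}
\end{table}

\subsection{Related work}\label{sec:related}

\paragraph*{Online learning with a linear optimization oracle}
Kalai and Vempala \cite{KV} obtained $\sqrt T$ regret for linear losses by following a randomly perturbed leader. Hazan and Kale \cite{HK} obtained $O(T^{3/4})$ for convex losses with a conditional gradient method. Hazan and Minasyan \cite{HM} reached the exponent $2/3$ for smooth losses by averaging perturbed leaders. We use their observation that smoothness makes the error of an unbiased estimate enter quadratically. The exponent $2/3$ was obtained for strongly convex losses in \cite{KG,WZ}, and for smooth exp-concave losses by Garber and Kretzu \cite{GKexp}. A separate line of work uses membership or separation oracles \cite{Mhammedi,GKadapt}.

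\paragraph*{Simulating projections}
A cutting-plane method applied to the dual problem computes an accurate projection with $O(n\log T)$ oracle calls; see \cite{NOR} and the proof of Theorem \ref{thm:sc}. One can therefore run a projection-based algorithm on batches of $O(n\log T)$ rounds. We regard this as folklore. It multiplies logarithmic regret bounds by the batch length, and it is the stronger baseline when $T$ is large.

\paragraph*{Lower bounds}
Weibel, Gaillard, Koolen and Taylor \cite{WGKT}, Sinha \cite{Sinha} and Aggarwal \cite{Aggarwal} recently showed that $T^{3/4}$ is optimal for convex losses in the worst case over the dimension. Aggarwal covers randomized learners and also gives a lower bound for smooth losses. Our lower bounds concern curved losses and the dependence on the dimension. They build on the sparsity argument for the simplex used in \cite{Jaggi,GH}.

\paragraph*{Techniques}
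We use the Online Newton Step and Follow the Approximate Leader of \cite{HAK}. Counting phases by the growth of a determinant is familiar from linear bandits \cite{APS}. Gaussian queries are reused at nearby points, through likelihood ratios, in parallel optimization \cite{BJLLS,ReSQue}. Section \ref{sec:audit} uses the duality between conditional gradient and subgradient methods \cite{Bach} and a self-bounding martingale argument in the style of \cite{KT}. The main new ingredients are the widening perturbation of Section \ref{sec:sampling}, and the separation of the samples that produce the decisions from those that certify them.

\subsection{Paper Structure}
Section \ref{sec:prelim} fixes the model and Section \ref{sec:results} describes the results. Section \ref{sec:alg} presents the core algorithm, and Section \ref{sec:sampling} analyzes the way it queries the oracle. Section \ref{sec:horizon} sharpens the dependence on $T$ and treats strongly convex losses. Section \ref{sec:lower} proves the lower bounds.

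\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides powers of $\log(nT)$. We assume $T\ge16$.

The feasible set $\mK\subset\reals^n$ is compact and convex, with diameter at most $D$. One point of $\mK$ is known, and we take it as the origin. Thus $\mK$ lies in the ball $\ball$ of radius $D$ around $0$. The oracle is a measurable map with $\mO(c)\in\argmin_{x\in\mK}c\cdot x$.

Every loss $f$ is convex and has subgradients $\nabla f(x)$ of norm at most $G$ on $\mK$. We write
\[
B_f(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x).
\]

\begin{definition}
Let $0\le\gamma\le1/(GD)$. A loss $f$ is $\gamma$-curved if $B_f(y,x)\ge\gamma\,(\nabla f(x)\cdot(y-x))^2$ for all $x,y\in\mK$. It is $\sigma$-strongly convex if $B_f(y,x)\ge\frac\sigma2\|y-x\|^2$ for all $x,y\in\mK$.
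\end{definition}

Every convex loss is $0$-curved. If $f$ is $\alpha$-exp-concave, meaning that $e^{-\alpha f}$ is concave on $\mK$, then it is $\gamma$-curved with $\gamma=\frac14\min\{\alpha,\frac1{4GD}\}$ \cite[Lemma 3]{HAK}.

\begin{definition}
A function $f$ is $\beta$-smooth if for all $x,y\in\mK$,
\begin{equation}\label{eq:smooth}
\frac1{2\beta}\|\nabla f(y)-\nabla f(x)\|^2\le B_f(y,x)\le\frac\beta2\|y-x\|^2 .
\end{equation}
\end{definition}

Both inequalities are standard for a function that is convex and has a $\beta$-Lipschitz gradient on $\mK+\ball$. By Cauchy--Schwarz, smoothness parameters add when functions are added. Each of the three classes above is closed under averaging.

\subsection{Online convex optimization with a linear optimization oracle}

The learner knows $n,T,D,G$ and the parameters of the loss class. In round $t$ it may call $\mO$ once. It then plays $x_t$ and receives the function $f_t$. It has no other access to $\mK$, and on every instance it must have $x_t\in\mK$ with probability one. Its regret is
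\[
\regret_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mK}\sum_{t=1}^Tf_t(u).
\]
An \emph{oblivious} adversary fixes all losses in advance. An \emph{adaptive} adversary may choose $f_t$ after seeing $x_1,\dots,x_t$. For $\gamma$-curved losses, projection-based methods \cite{Zinkevich,HAK} have regret of order
\[
R_T=\min\Big\{\frac n\gamma\log T,\ GD\sqrt T\Big\}.
\]

For matrices $A\succ0$ and $W\succeq0$ let
\[
\Gamma(A,W)=\frac1{2\gamma}\log\frac{\det(A+\gamma W)}{\det A},
\]
with the limiting value $\frac12\tr(A^{-1}W)$ when $\gamma=0$. This function is monotone and concave in $W$, and
\begin{gather}
\Gamma(A,W+W')=\Gamma(A,W)+\Gamma(A+\gamma W,W'),\label{eq:chain}\\
\tfrac12\tr\big((A+\gamma W)^{-1}W\big)\le\Gamma(A,W)\le\tfrac12\tr(A^{-1}W).\label{eq:trace}
\end{gather}
If $\lambda_0\ge G/D$ and $\tr W\le2G^2T$, then $\Gamma(\lambda_0I,W)\le\min\{\frac n{2\gamma}\log(1+2T),\,G^2T/\lambda_0\}$. Hence, given $\lambda\ge G/D$, one of the two values $\lambda_0\in\{\lambda,\ \lambda+G\sqrt T/D\}$ satisfies
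\begin{equation}\label{eq:tune}
\lambda_0D^2+\Gamma(\lambda_0I,W)=O(R_T+\lambda D^2)
\end{equation}
for all such $W$. We always choose $\lambda_0$ in this way.

\subsection{Sampling the feasible set}

Our algorithms query the oracle at Gaussian vectors. Let $\nu(\theta,\Sigma)$ be the law of $\mO(\eta)$ for $\eta\sim\mN(\theta,\Sigma)$. For a distribution $\nu$ on $\mK$ and independent $v,v'\sim\nu$, define
\[
\psi_\nu(d)=\E\min\{d\cdot v,\ d\cdot v'\}.
\]
This function is concave and positively homogeneous, hence superadditive. Let $Z_\nu\subseteq\mK$ be the set of all expectations $\E\,\varphi(v,v')$, where $\varphi(v,v')$ is a measurable choice of a point on the segment $[v,v']$. The set $Z_\nu$ is convex, and it is compact by weak compactness of the $[0,1]$-valued functions. Moreover,
\begin{equation}\label{eq:zonoid}
\psi_\nu(d)=\min_{y\in Z_\nu}d\cdot y .
\end{equation}

Throughout the paper,
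\[
r=\frac1{48\sqrt{\log T}},\qquad M=1+\lceil10\,n\,r^{-2}\log T\rceil=O(n\log^2T).
\]

\begin{definition}\label{def:adm}
Given $\zeta>0$ and vectors $p_1,\dots,p_m$, put
\[
\theta_i=\sum_{j<i}p_j,\qquad \Sigma_i=\zeta^2I+\sum_{j<i}p_jp_j^\top,\qquad \nu_i=\nu(\theta_i,\Sigma_i).
\]
The sequence is $\zeta$-admissible if $m\le T$, $\sum_i\|p_i\|\le\zeta T^2$, and $\|p_i\|_{\Sigma_i^{-1}}\le r$ for all $i$, with equality for $i<m$.
\end{definition}

Lemma \ref{lem:key} will show that every $\zeta$-admissible sequence satisfies
\begin{equation}\label{eq:key}
m\le M\qquad\text{and}\qquad\min_{u\in\mK}\sum_{i=1}^mp_i\cdot u\ \ge\ \sum_{i=1}^m\psi_{\nu_i}(p_i)-4\zeta D\sqrt n .
\end{equation}
So, to compete with all of $\mK$, it is enough to compete with the sets $Z_{\nu_i}$ in at most $M$ successive phases. The advantage of these sets is that every fixed point of $Z_\nu$ has an unbiased estimate, of variance at most $D^2/N$, in the convex hull of $2N$ oracle answers.

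\section{Our Results}\label{sec:results}

All of the following bounds hold for an arbitrary compact convex set, with at most one oracle call in each round.

\paragraph*{Smooth exp-concave losses}
For $\alpha$-exp-concave, $\beta$-smooth losses and an oblivious adversary, Theorem \ref{thm:main} gives
\[
\E[\regret_T]=O\Big(\big(\tfrac1\alpha+GD\big)\,n\log T+(GD+\beta D^2)\,n\log^4(n\log T)\Big).
\]
The first term is the regret bound of the Online Newton Step. Note that $\log^4(n\log T)=O(\log^4n+\log T)$. For smooth losses that are only convex, the first term is replaced by $GD\sqrt T$.

\paragraph*{Non-smooth losses}
For $\alpha$-exp-concave losses and an adaptive adversary, the same theorem gives
\[
\E[\regret_T]=O\Big(\big(\tfrac1\alpha+GD\big)\,n\log T+GD\,n^{3/2}\log^4(n\log T)\Big).
\]
For $\sigma$-strongly convex losses, Theorem \ref{thm:sc} gives $O\big(\frac{G^2}\sigma(\log T+n\log^2(n\log T))\big)$. This removes the parameter $\mu$ and the restriction to polytopes from the bound of \cite{GH}.

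\paragraph*{Lower bounds}
Let all parameters other than $n$ and $T$ be constants. Theorem \ref{thm:lower} gives the lower bound $\Omega(\min\{T^{3/4},n^{3/2}\})$ for exp-concave losses, and for deterministic learners facing least squares losses. Together with \cite{HK}, this determines the minimax regret for exp-concave losses, up to logarithmic factors, for all $n$ and $T$. For smooth exp-concave losses the minimax regret is $\tilde\Theta(n)$ whenever $T\ge n^{3/2}$. For strongly convex losses, smooth or not, it is $\tilde\Theta(n)$ whenever $T\ge n^2$.

\paragraph*{Computation}
These are results about oracle complexity, and our rounds cost more than conditional gradient steps. In Theorem \ref{thm:main} a round involves convex quadratic programs of size $\mathrm{poly}(n,\log T)$ and scalar equations, which we assume are solved exactly. In the smooth case it also involves $\mathrm{poly}(n,\log T)$ evaluations of past losses and their gradients at feasible points. None of these operations accesses $\mK$.

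\section{An Algorithm for Exp-Concave Losses with One Linear Optimization Step per Round}\label{sec:alg}

Time is divided into \emph{phases}, in which the sampling distribution is fixed. A phase is divided into \emph{blocks} of doubling length. Inside a block we number the rounds $1,2,\dots$.

A block has a size parameter $N$, a polytope $\mP\subseteq\mK$ spanned by samples, a center $z\in\ball$ and a matrix $A\succeq\lambda I$. The pair $(z,A)$ summarizes the past. We cap its curvature at $\lambda N$ by setting
\begin{equation}\label{eq:q}
q(x)=\tfrac12\|x-z\|_{\tilde A}^2,\qquad\tilde A=\big(A^{-1}+(\lambda N)^{-1}I\big)^{-1}.
\end{equation}
Then $\tilde A\preceq A$ and $\tilde A\preceq\lambda NI$. The cap makes a sampling error of variance $D^2/N$ affordable. In round $t$ of the block the learner plays
\begin{equation}\label{eq:play}
x_t=\argmin_{x\in\mP}\Big\{q(x)+\sum_{j<t}\ell_j(x)\Big\},
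\end{equation}
where $g_t=\nabla f_t(x_t)$ and
\[
\ell_t(x)=f_t(x_t)+g_t\cdot(x-x_t)+\tfrac\gamma2\big(g_t\cdot(x-x_t)\big)^2 .
\]
Since $f_t$ is $\gamma$-curved,
\begin{equation}\label{eq:surplus}
\ell_t(y)\le f_t(y)-\tfrac12B_{f_t}(y,x_t)\qquad\text{for }y\in\mK .
\end{equation}

What a block passes on to the future is a lower bound on its losses.

\begin{definition}
A certificate for a function $F$ is a tuple $\mC=(c,d,W,\ell)$, where $c\in\reals$, $d\in\reals^n$, $W\succeq0$, and $\ell$ is a quadratic function with Hessian $\gamma W$, such that
\[
\ell\le F\ \text{ on }\mK,\qquad q(x)+\ell(x)\ge c+d\cdot x\ \text{ on }\reals^n .
\]
\end{definition}

The zero tuple $\mC_0$ certifies $F=0$. A convex combination of certificates certifies the same combination of functions. We use two rules for producing a certificate $\mC_k$ for $f_1+\dots+f_k$.

\paragraph*{The direct rule}
Take $\ell=\sum_{t\le k}\ell_t$ and $W=\sum_{t\le k}g_tg_t^\top$. Let $c+d\cdot x$ be the tangent of $q+\ell$ at its minimizer over $\mP$.

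\paragraph*{The audited rule}
This rule ignores the points played. It uses $N$ further pairs of samples $(v_j,v_j')$ to run a conditional gradient method on $h=q+\sum_{t\le k}f_t$. Start at $y_1=0$, and for $j=1,\dots,N$ set
\[
d_j=\nabla h(y_j),\quad c_j=h(y_j)-d_j\cdot y_j,\quad a_j\in\argmin_{v\in\{v_j,v_j'\}}d_j\cdot v,\quad y_{j+1}=y_j+\tfrac1j(a_j-y_j).
\]
With $g_{tj}=\nabla f_t(y_j)$, output $c=\frac1N\sum_jc_j$, $d=\frac1N\sum_jd_j$, $W=\frac2N\sum_{j}\sum_{t\le k}g_{tj}g_{tj}^\top$, and
\[
\ell(x)=\frac1N\sum_{j}\sum_{t\le k}\Big(f_t(y_j)+g_{tj}\cdot(x-y_j)+\gamma\big(g_{tj}\cdot(x-y_j)\big)^2\Big).
\]

Both rules produce certificates, because the losses are $\gamma$-curved and $q$ is convex. The full method is Algorithm \ref{alg:core}. When the game ends, the current block and phase are closed with the last certificate computed.

\begin{algorithm}[H]
\caption{Online optimization over sampled leaders}\label{alg:core}
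\begin{algorithmic}[1]
\STATE Input: horizon $T$, parameters $\gamma$ and $G/D\le\lambda\le\lambda_0$, a certificate rule
\STATE $z\gets0$, $A\gets\lambda_0I$, $\theta\gets0$, $\Sigma\gets(\lambda D)^2I$
\STATE In every round, spend the oracle call on a fresh sample from $\nu(\theta,\Sigma)$
\FOR{each phase}
\STATE $p\gets0$, $N\gets1$; play the origin for four rounds
\WHILE{$\|p\|_{\Sigma^{-1}}<r$}
\STATE Split the last $4N$ samples, in order, into $N$ playing pairs and $N$ auditing pairs
\STATE Let $\mP$ be the convex hull of the playing pairs, and define $q$ by \eqref{eq:q}
\FOR{$k=1,\dots,8N$}
\STATE Play $x_k$ from \eqref{eq:play}, receive $f_k$, and set $(c,d,W,\ell)\gets\mC_k$
\IF{$\|p+d\|_{\Sigma^{-1}}\ge r$}
\STATE $(c,d,W,\ell)\gets(1-s)\mC_{k-1}+s\,\mC_k$, with $s\in(0,1]$ such that $\|p+d\|_{\Sigma^{-1}}=r$
\STATE Leave the loop over $k$
\ENDIF
\ENDFOR
\STATE $z\gets\argmin_{x\in\ball}\{\frac12\|x-z\|_A^2+\ell(x)-d\cdot x\}$
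\STATE $A\gets A+\gamma W$, \ $p\gets p+d$, \ $N\gets2N$
\ENDWHILE
\STATE $\theta\gets\theta+p$, \ $\Sigma\gets\Sigma+pp^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let the losses be $\gamma$-curved.
\begin{enumerate}
\item If they are $\beta$-smooth and the adversary is oblivious, then Algorithm \ref{alg:core} with the audited rule and $\lambda=12\beta+G/D$ has expected regret $O(R_T+(GD+\beta D^2)\,n\log^4T)$.
\item If $\gamma>0$, then Algorithm \ref{alg:core} with the direct rule and $\lambda=G/D$ has expected regret $O(\frac n\gamma\log T+GD\,n^{3/2}\log^4T)$ against an adaptive adversary.
\end{enumerate}
\end{theorem}

We first reduce the theorem to an estimate for a single block, and then prove that estimate for each rule.

\subsection{Reduction to a single block}

Consider a block whose samples have law $\nu$. For $\mC_k=(c,d,W,\ell)$ define the \emph{deficit}
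\[
\epsilon_k=\sum_{t\le k}f_t(x_t)-c-\psi_\nu(d)-\Gamma(A,W),\qquad\epsilon_0=0 .
\]
If the block ends in round $k$ with parameter $s$, its deficit is $(1-s)\epsilon_{k-1}+s\epsilon_k$. Here $s=1$ if no interpolation took place.

For both rules, $\tr W\le2G^2k$. On $\mK$ we have $\|\nabla q\|\le2\lambda ND$ and $\|\nabla\ell_t\|,\|\nabla f_t\|\le2G\le2\lambda D$. Since $k\le8N$, every certificate satisfies
\begin{equation}\label{eq:dnorm}
\|d\|\le18\lambda ND .
\end{equation}

\begin{lemma}\label{lem:decomp}
In every run there are at most $M\log_2T$ blocks, and $\regret_T$ is at most $O(R_T+\lambda D^2M)$ plus the sum of their deficits.
\end{lemma}

\begin{proof}
Let $p_i$ be the final value of $p$ in phase $i$. Different blocks use different samples, so their parameters $N$ sum to at most $T/4$. By \eqref{eq:dnorm}, $\sum_i\|p_i\|\le5\lambda DT$. Thus $(p_i)$ is $\lambda D$-admissible and \eqref{eq:key} applies. In particular there are at most $M$ phases, each with at most $\log_2T$ blocks.

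Give weight $s$ to the last round of each block, weight $1$ to its other rounds, and weight $0$ to the four opening rounds of each phase. This changes the regret by at most $5GDM$. Let $F$ be the weighted sum of the losses of a block, and let $(c,d,W,\ell)$ be its final certificate. By concavity of $\psi_\nu$ and $\Gamma(A,\cdot)$, the learner's weighted loss in the block is at most
\begin{equation}\label{eq:blockloss}
c+\psi_\nu(d)+\Gamma(A,W)+\text{deficit}.
\end{equation}

Let $(z^+,A^+)$ be the state after the block. The quadratic $\frac12\|x-z\|_A^2+\ell(x)-c-d\cdot x$ is nonnegative, has Hessian $A^+$, and is minimized over $\ball$ at $z^+$. Hence for $u\in\mK$,
\[
F(u)\ge c+d\cdot u+\tfrac12\|u-z^+\|_{A^+}^2-\tfrac12\|u-z\|_A^2 .
\]
Sum over the blocks, and apply \eqref{eq:key} and the superadditivity of $\psi_\nu$ within each phase:
\[
\sum_{\rm blocks}F(u)\ge\sum_{\rm blocks}\big(c+\psi_\nu(d)\big)-4\lambda D^2\sqrt n-\tfrac12\lambda_0D^2 .
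\]
Subtract this from the sum of \eqref{eq:blockloss}. By \eqref{eq:chain} the terms $\Gamma(A,W)$ add up to $\Gamma(\lambda_0I,\sum W)$, and \eqref{eq:tune} finishes the proof.
\end{proof}

The next lemma is the usual analysis of Follow the Approximate Leader \cite{HAK}, together with the price of the cap in \eqref{eq:q}.

\begin{lemma}\label{lem:ftal}
For $k\le8N$ and $S=\sum_{t\le k}g_tg_t^\top$,
\[
\sum_{t\le k}f_t(x_t)\le\min_{\mP}\Big(q+\sum_{t\le k}\ell_t\Big)+\Gamma(A,S)+4\lambda D^2 .
\]
\end{lemma}

\begin{proof}
Let $Q_t=q+\sum_{j\le t}\ell_j$, with Hessian $H_t$. Since $x_t$ minimizes $Q_{t-1}$ over $\mP$, every $x\in\mP$ satisfies
\begin{align*}
Q_t(x)&\ge Q_{t-1}(x_t)+f_t(x_t)+g_t\cdot(x-x_t)+\tfrac12\|x-x_t\|_{H_t}^2\\
&\ge\min_\mP Q_{t-1}+f_t(x_t)-\tfrac12\|g_t\|_{H_t^{-1}}^2 .
\end{align*}
Sum over $t$ and use $q\ge0$. By \eqref{eq:chain} and \eqref{eq:trace}, $\frac12\sum_t\|g_t\|^2_{H_t^{-1}}\le\Gamma(\tilde A,S)$. Finally,
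\[
\Gamma(\tilde A,S)=\Gamma\Big(I,\ S^{1/2}A^{-1}S^{1/2}+\frac S{\lambda N}\Big)\le\Gamma(A,S)+\frac{\tr S}{2\lambda N},
\]
and $\tr S\le8NG^2\le8N\lambda^2D^2$.
\end{proof}

The $4N$ samples of a block influence nothing before the block starts. In the next two subsections we condition on the whole past except these samples. They are then independent with law $\nu$, while $z$, $A$ and the starting time are fixed. We write $\psi=\psi_\nu$.

\subsection{Analysis for smooth losses}\label{sec:audit}

Assume the setting of the first part of Theorem \ref{thm:core}. For each $k$, the function $h=q+\sum_{t\le k}f_t$ does not depend on the samples, since the adversary is oblivious. It is $L$-smooth with $L=2\lambda N$, because $\lambda N+8N\beta\le L$. Let $\bar y$ minimize $h$ over $Z_\nu$, and let $\bar d=\nabla h(\bar y)$. By optimality and \eqref{eq:zonoid}, $\psi(\bar d)=\bar d\cdot\bar y$.

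The gaps of the auditing run are $\Delta_j=h(\bar y)-c_j-\psi(d_j)$. Since $\psi(d_j)\le d_j\cdot\bar y$,
\begin{equation}\label{eq:gap}
\Delta_j\ge B_h(\bar y,y_j)\ge\frac1{2L}\|d_j-\bar d\|^2 .
\end{equation}
All these objects depend on $k$. We write $\Delta^{(k)}=\frac1N\sum_j\Delta_j$.

\begin{lemma}\label{lem:audit}
$\E\max_k\Delta^{(k)}\le10\lambda D^2\log(8N)$.
\end{lemma}

\begin{proof}
Fix $k$ and let $\psi_j(d)=\min\{d\cdot v_j,d\cdot v_j'\}$. Smoothness gives
\[
j\,h(y_{j+1})\le(j-1)h(y_j)+c_j+\psi_j(d_j)+\frac{LD^2}{2j}.
\]
Since $y_{N+1}=\frac1N\sum_ja_j$, convexity gives
\[
Nh(y_{N+1})\ge\sum_j\big(h(\bar y)+\bar d\cdot(a_j-\bar y)\big)\ge\sum_j\big(h(\bar y)+\psi_j(\bar d)-\psi(\bar d)\big).
\]
Put $X_j=\psi_j(d_j)-\psi_j(\bar d)-\psi(d_j)+\psi(\bar d)$. Summing the first inequality and comparing with the second,
\begin{equation}\label{eq:fw}
\sum_j\Delta_j\le\sum_jX_j+\tfrac12LD^2\log(8N).
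\end{equation}

Given the first $j-1$ auditing pairs, $d_j$ and $\Delta_j$ are fixed. The variable $X_j$ then has mean zero and ranges over an interval of length $2D\|d_j-\bar d\|$. Let $\xi=1/(2LD^2)$. By Hoeffding's lemma and \eqref{eq:gap}, the conditional expectation of $e^{\xi X_j}$ is at most $e^{\xi^2LD^2\Delta_j}=e^{\xi\Delta_j/2}$.

Hence $U_k=\sum_j(X_j-\Delta_j/2)$ satisfies $\E e^{\xi U_k}\le1$. There are at most $8N$ values of $k$, so $\E\max_kU_k\le2LD^2\log(8N)$. By \eqref{eq:fw}, $N\Delta^{(k)}\le2U_k+LD^2\log(8N)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:smoothblock}
With the audited rule, the expected deficit of a block is $O(\lambda D^2\log T)$.
\end{lemma}

\begin{proof}
Fix $k$ and condition also on the auditing pairs. Write $\bar y=\E\varphi(v,v')$ as in the definition of $Z_\nu$, and let $\hat y\in\mP$ be the average of $\varphi$ over the playing pairs. This point appears only in the analysis. It satisfies $\E\hat y=\bar y$ and $\E\|\hat y-\bar y\|^2\le D^2/N$, so
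\begin{equation}\label{eq:maurey}
\E h(\hat y)-h(\bar y)=\E B_h(\hat y,\bar y)\le\lambda D^2 .
\end{equation}
Let $V=\sum_{t\le k}B_{f_t}(\hat y,x_t)$. By Lemma \ref{lem:ftal} and \eqref{eq:surplus},
\begin{equation}\label{eq:withV}
\sum_{t\le k}f_t(x_t)\le h(\hat y)-\tfrac12V+\Gamma(A,S)+4\lambda D^2 .
\end{equation}

The matrix $S$ is built from gradients at the played points, whereas $W$ is built from gradients at the auditing points. The term $-V/2$ pays for the difference. We have $S\preceq W+W'$, where
\[
W'=\frac2N\sum_{j}\sum_{t\le k}(g_t-g_{tj})(g_t-g_{tj})^\top .
\]
Split $g_t-g_{tj}$ into three differences of gradients along the points $x_t,\hat y,\bar y,y_j$. By \eqref{eq:smooth} and \eqref{eq:gap},
\begin{align*}
\tr W'&\le\frac{12\beta}N\sum_{j}\sum_{t\le k}\big(B_{f_t}(\hat y,x_t)+B_{f_t}(\hat y,\bar y)+B_{f_t}(\bar y,y_j)\big)\\
&\le\lambda\big(V+B_h(\hat y,\bar y)+\Delta^{(k)}\big).
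\end{align*}
Since $A\succeq\lambda I$, equations \eqref{eq:chain} and \eqref{eq:trace} give
\[
\Gamma(A,S)\le\Gamma(A,W)+\tfrac12\big(V+B_h(\hat y,\bar y)+\Delta^{(k)}\big).
\]
Concavity of $\psi$ gives $h(\bar y)\le c+\psi(d)+\Delta^{(k)}$. Substituting these two bounds and \eqref{eq:maurey} into \eqref{eq:withV},
\[
\E[\epsilon_k\mid\text{auditing pairs}]\le6\lambda D^2+\tfrac32\Delta^{(k)} .
\]

The round in which the block ends and the parameter $s$ are functions of the auditing pairs alone. Therefore the conditional expectation of the block's deficit is at most $6\lambda D^2+\frac32\max_k\Delta^{(k)}$. Now apply Lemma \ref{lem:audit}.
\end{proof}

\subsection{Analysis for non-smooth losses}

Without smoothness, an unbiased estimate is not enough, and $\mP$ has to cover $Z_\nu$ approximately in all directions. The following lemma combines the classical $\varepsilon$-net and margin bounds. It is proved in the appendix.

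\begin{lemma}\label{lem:net}
Let $\mP$ be the convex hull of $J$ independent samples from a distribution $\nu$ on $\mK$.
\begin{enumerate}
\item Let $\varepsilon\ge8/J$. Except with probability $2(2J+1)^{n+1}2^{-\varepsilon J/2}$, every open halfspace disjoint from $\mP$ has $\nu$-measure at most $\varepsilon$.
\item The quantity $H=\max_{\|d\|\le1}\big(\min_{x\in\mP}d\cdot x-\psi_\nu(d)\big)$ satisfies $\E H=O(D\sqrt n\,\log(2J)/J)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lipblock}
With the direct rule, the expected deficit of a block is $O(\lambda D^2\sqrt n\log T)$, even against an adaptive adversary.
\end{lemma}

\begin{proof}
For the direct rule, $W=S$ and $\min_\mP(q+\ell)=c+\min_{x\in\mP}d\cdot x$. By Lemma \ref{lem:ftal} and \eqref{eq:dnorm}, we have $\epsilon_k\le18\lambda NDH+4\lambda D^2$ for all $k$ and all losses. Apply Lemma \ref{lem:net} with $J=2N$.
\end{proof}

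\begin{proof}[Proof of Theorem \ref{thm:core}]
By Lemma \ref{lem:decomp} there are always $O(n\log^3T)$ blocks. Lemmas \ref{lem:smoothblock} and \ref{lem:lipblock} bound the expected deficit of each one, conditionally on its past. Summing these bounds proves both parts.
\end{proof}

\section{Analysis of the Sampling Scheme}\label{sec:sampling}

We now prove \eqref{eq:key}. After each phase the perturbation is widened in the direction in which its mean has just moved. This is what keeps the number of phases small. In the usual analysis of perturbed leaders, a wider perturbation costs additional regret. Here that cost is covered by the advantage of taking the better of two leaders.

\begin{lemma}\label{lem:key}
Let $p_1,\dots,p_m$ be $\zeta$-admissible and let $u\in\mK$. Then:
\begin{enumerate}
\item $m\le M$.
\item $\sum_ip_i\cdot u\ge\sum_i\psi_{\nu_i}(p_i)-4\zeta D\sqrt n$.
\item If $\nu_i\{v:p_i\cdot v<b_i\}\le\frac1{16M}$ for all $i$, then $\sum_ip_i\cdot u\ge\sum_ib_i-2\zeta D\sqrt n$.
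\end{enumerate}
\end{lemma}

The lemma is a deterministic statement about each admissible sequence. It therefore applies to sequences generated adaptively. The random variables in its proof are auxiliary.

\begin{proof}
For part 1, $(1+r^2)^{m-1}=\det\Sigma_m/\det\Sigma_1\le(1+T^4)^n\le T^{5n}$, and $\log(1+r^2)\ge r^2/2$. For the other parts we may drop $p_m$ if it is zero. Put $\tau=6\sqrt{\log T}$, so that $r=1/(8\tau)$.

\emph{A coupling.} Draw $\eta_1\sim\mN(0,\zeta^2I)$. Let $\rho_i=\|p_i\|_{\Sigma_i^{-1}}$ and $s_i=\sqrt{1+\rho_i^2}$, and define recursively
\[
\chi_i=\frac{p_i^\top\Sigma_i^{-1}(\eta_i-\theta_i)}{\rho_i},\qquad
\omega_i=1+\frac{s_i-1}{\rho_i}\chi_i,\qquad
\eta_{i+1}=\eta_i+\omega_ip_i .
\]
Suppose that $\eta_i\sim\mN(\theta_i,\Sigma_i)$. Then $\chi_i$ is standard normal, and for a vector $\eta_i^\perp$ independent of $\chi_i$,
\begin{equation}\label{eq:split}
\eta_i=\eta_i^\perp+\chi_i\frac{p_i}{\rho_i},\qquad\eta_{i+1}=\eta_i^\perp+(\rho_i+s_i\chi_i)\frac{p_i}{\rho_i}.
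\end{equation}
It follows that $\eta_{i+1}\sim\mN(\theta_i+p_i,\Sigma_i+p_ip_i^\top)$. By induction, $v_i=\mO(\eta_i)$ has law $\nu_i$.

The optimality of $v_i$ gives $\eta_{i+1}\cdot v_{i+1}\ge\eta_i\cdot v_i+\omega_i\,p_i\cdot v_{i+1}$. Summing, and using $\eta_{m+1}\cdot u\ge\eta_{m+1}\cdot v_{m+1}$, we obtain
\begin{equation}\label{eq:btl}
\sum_{i=1}^m\omega_i\,p_i\cdot(u-v_{i+1})\ge\eta_1\cdot(v_1-u)\ge-D\|\eta_1\| .
\end{equation}

\emph{A change of measure.} Fix $i$ and omit it from $\rho,s,\chi,\omega$. The density of $\rho+s\chi$ with respect to the law of $\chi$ is
\[
\Lambda(x)=\frac1s\exp\Big(\frac{\rho^2x^2+2\rho x-\rho^2}{2s^2}\Big).
\]
Let $\kappa(x)=\big(1+\frac{s-1}\rho\cdot\frac{x-\rho}s\big)\Lambda(x)$. By \eqref{eq:split},
\[
\E[\omega\,p_i\cdot v_{i+1}]=\E[\kappa(\chi)\,p_i\cdot v_i],\qquad\E\kappa(\chi)=1 .
\]
For $|x|\le\tau$ we have $|\rho x|\le1/8$. Also $\rho\le1/8$ and $(s-1)/\rho\le\rho/2$. These give
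\[
|\log\Lambda(x)|\le0.15\quad\text{and}\quad|\kappa(x)-1|\le\tfrac12\qquad\text{for }|x|\le\tau .
\]
The event $|\rho+s\chi|>\tau$ implies $|\chi|>\tau/2$, and $\E\omega^2\le2$. So by Cauchy--Schwarz,
\[
\E\big[|\kappa(\chi)-1|\,;\,|\chi|>\tau\big]\le\Pr[|\chi|>\tau]+\E\big[|\omega|\,;\,|\chi|>\tau/2\big]\le3e^{-\tau^2/16}\le3T^{-2}.
\]

\emph{Part 2.} Let $Y=p_i\cdot v_i$ and let $Y'$ be an independent copy. Since $|Y-\E Y|\le D\|p_i\|$,
\begin{align*}
\E[\omega\,p_i\cdot v_{i+1}]&=\E Y+\E\big[(\kappa(\chi)-1)(Y-\E Y)\big]\\
&\ge\E Y-\tfrac12\E|Y-\E Y|-3T^{-2}D\|p_i\| .
\end{align*}
By Jensen's inequality, $\E Y-\frac12\E|Y-\E Y|\ge\E Y-\frac12\E|Y-Y'|=\psi_{\nu_i}(p_i)$. Now take expectations in \eqref{eq:btl}, using $\E\omega_i=1$, $\E\|\eta_1\|\le\zeta\sqrt n$ and $\sum_i\|p_i\|\le\zeta T^2$.

\emph{Part 3.} Call $\eta_1$ good if $\|\eta_1\|\le2\zeta\sqrt n$ and, for every $i$, both $|\chi_i|\le\tau/2$ and $p_i\cdot v_{i+1}\ge b_i$. Since $\Lambda\le2$ on $[-\tau,\tau]$,
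\[
\Pr\big[|\chi_i|\le\tau/2,\ p_i\cdot v_{i+1}<b_i\big]\le\frac2{16M}.
\]
So $\eta_1$ fails to be good with probability at most $\frac14+Te^{-\tau^2/8}+\frac18<\frac12$. By symmetry there is a vector $\eta_1$ such that both $\eta_1$ and $-\eta_1$ are good. For each of the two, all $\omega_i$ are positive, and \eqref{eq:btl} gives
\[
\sum_i\omega_i(p_i\cdot u-b_i)\ge-2\zeta D\sqrt n .
\]
Each $\chi_i$ is a linear function of $\eta_1$, so the two values of $\omega_i$ average to $1$. Averaging the two inequalities proves part 3.
\end{proof}

\section{Optimal Dependence on the Horizon}\label{sec:horizon}

Theorem \ref{thm:core} has a factor $\log^4T$. To remove it, we show that the oracle is needed in only $\mathrm{poly}(n,\log T)$ rounds. In all other rounds we run the Online Newton Step over the convex hull of the samples collected so far. The rounds in which we sample are handed to a \emph{helper} algorithm, which then faces a short horizon.

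The helper makes one oracle call per round, and its decision in a round may not depend on that round's answer. Algorithm \ref{alg:core} is of this kind. Choose an integer $J=O(Mn\log(nT))$ so that the first part of Lemma \ref{lem:net}, with $\varepsilon=1/(16M)$, has failure probability at most $T^{-2}$.

A \emph{refill} occupies $2J$ rounds, taken in pairs. In each pair we play the helper's current point twice and give it the average of the two losses. One of the two oracle calls goes to the helper. The other draws a sample from $\nu(\theta,\Sigma)$, which is added to the points spanning $\mP$. The helper has its own randomness and keeps its state between refills.

\begin{algorithm}[H]
\caption{Online Newton Step over a sampled hull}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Input: horizon $T$, parameter $\gamma$, a helper; let $\lambda_0$ be as in \eqref{eq:tune} with $\lambda=G/D$
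\STATE $x,\theta,p\gets0$, \ $\mP\gets\{0\}$, \ $A\gets\lambda_0I$, \ $\Sigma\gets G^2I$; refill
\LOOP
\STATE Play $x$ and receive $f$; set $g\gets\nabla f(x)$, \ $A\gets A+\gamma gg^\top$, \ $w\gets1$
\WHILE{$w>0$}
\STATE Define $x(s)=\argmin_{y\in\mP}\{s\,g\cdot y+\frac12\|y-x\|_A^2\}$ and $d(s)=sg+A(x(s)-x)$
\STATE If $\|p+d(w)\|_{\Sigma^{-1}}<r$ take $s=w$; otherwise take $s\in(0,w]$ with $\|p+d(s)\|_{\Sigma^{-1}}=r$
\STATE $(x,p,w)\gets(x(s),\ p+d(s),\ w-s)$
\IF{$\|p\|_{\Sigma^{-1}}=r$}
\STATE $\theta\gets\theta+p$, \ $\Sigma\gets\Sigma+pp^\top$, \ $p\gets0$; refill
\ENDIF
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The polytope $\mP$ only grows, so always $x\in\mP$ and $d(0)=0$. The required value of $s$ therefore exists by continuity.

\begin{theorem}\label{thm:main}
Let the losses be $\gamma$-curved. Run Algorithm \ref{alg:outer}, with Algorithm \ref{alg:core} as the helper for the horizon $T'=\min\{MJ,T\}$. It makes at most one oracle call per round, and:
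\begin{enumerate}
\item If the losses are $\beta$-smooth and the adversary is oblivious, then with the audited rule
\[
\E[\regret_T]=O\Big(\min\Big\{\frac n\gamma\log T,\,GD\sqrt T\Big\}+(GD+\beta D^2)\,n\log^4(n\log T)\Big).
\]
\item If $\gamma>0$, then with the direct rule and against an adaptive adversary
\[
\E[\regret_T]=O\Big(\frac n\gamma\log T+GD\,n^{3/2}\log^4(n\log T)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sc}
For $\sigma$-strongly convex losses there is an algorithm with at most one oracle call per round whose expected regret against an adaptive adversary is $O\big(\frac{G^2}\sigma(\log T+n\log^2(n\log T))\big)$.
\end{theorem}

\subsection{Analysis for exp-concave losses}

\begin{lemma}\label{lem:outer}
Algorithm \ref{alg:outer} makes at most $M$ refills. Its expected regret on the rounds outside the refills is $O(R_T+GD\sqrt n)$, even against an adaptive adversary.
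\end{lemma}

\begin{proof}
Projections are nonexpansive, so
\begin{equation}\label{eq:move}
\|x(s)-x\|_A\le s\|g\|_{A^{-1}} .
\end{equation}
The condition number of $A$ is at most $1+T$, and hence $\|d(s)\|\le sG(1+\sqrt{1+T})\le sGT$. Let $p_i$ be the sum of the vectors $d(s)$ between refills $i$ and $i+1$. The values of $s$ sum to at most $T$, so $(p_i)$ is $G$-admissible. Lemma \ref{lem:key} bounds the number of refills.

Index the remaining rounds by $t$, and let $A_t$ be the matrix after its update in round $t$. If the game ends while a round is still being processed, discard that round and its steps, at a cost of $GD$. The truncated sequence $(p_i)$ is still admissible.

For a step from $x$ to $x^+=x(s)$, with $d=d(s)$, and any $u\in\mK$, the three-point identity gives
\[
s\,g_t\cdot(x^+-u)\le d\cdot(x^+-u)+\tfrac12\|x-u\|_{A_t}^2-\tfrac12\|x^+-u\|_{A_t}^2 .
\]
The values of $s$ in one round sum to $1$. So \eqref{eq:move} gives $g_t\cdot(x_t-x^+)\le\|g_t\|^2_{A_t^{-1}}$ for each of its steps. Curvature gives
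\[
f_t(x_t)-f_t(u)\le g_t\cdot(x_t-u)-\tfrac12\|x_t-u\|^2_{A_t-A_{t-1}} .
\]
Finally, $x^+$ minimizes $d\cdot y$ over the current polytope. Let $\mP_i$ be the polytope after refill $i$. The terms $d\cdot x^+$ of the steps that follow this refill then sum to at most $b_i=\min_{y\in\mP_i}p_i\cdot y$. Adding everything,
\begin{equation}\label{eq:ons}
\sum_t\big(f_t(x_t)-f_t(u)\big)\le\tfrac12\lambda_0D^2+\sum_t\|g_t\|^2_{A_t^{-1}}+\sum_i(b_i-p_i\cdot u).
\end{equation}

The first two terms are $O(R_T+GD)$ by \eqref{eq:chain}--\eqref{eq:tune}. The halfspace $\{v:p_i\cdot v<b_i\}$ contains no sample of refill $i$. By Lemma \ref{lem:net}, with probability at least $1-1/T$ every one of these halfspaces has $\nu_i$-measure at most $1/(16M)$. Part 3 of Lemma \ref{lem:key} then bounds the last sum by $2GD\sqrt n$. The failure event contributes at most $GD$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
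The regret is at most the regret outside the refills, plus twice the regret of the helper, plus $GD$ for a last unpaired round. The helper receives at most $T'$ losses, and we pad its sequence with zero losses.

The timing of the refills does not involve the helper's decisions or samples. So if the adversary is oblivious, then after conditioning on the randomness of Algorithm \ref{alg:outer}, the helper's losses are fixed in advance. Apply Lemma \ref{lem:outer} and Theorem \ref{thm:core}, noting that $R_{T'}\le R_T$ and $\log T'=O(\log(n\log T))$.
\end{proof}

\subsection{Analysis for strongly convex losses}

Here the batching method of Section \ref{sec:related} is good enough to serve as the helper.

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Strong convexity bounds the diameter of $\mK$ by $2G/\sigma$, so we take $D=2G/\sigma$. Run Algorithm \ref{alg:outer} with $\lambda_0=G/D$ and the update $A\gets A+\sigma I$. The proof of Lemma \ref{lem:outer} still applies, and the middle term of \eqref{eq:ons} is now at most $\frac{G^2}\sigma(1+\log T)$. It remains to give a helper with regret $O(GDn\log^2T')$ on sequences of length at most $T'$.

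We first approximate the projection $\Pi_\mK y$ of a point with $\|y\|\le3D/2$. We have
\[
\dist(y,\mK)=\max_{\|d\|\le1}\min_{v\in\mK}d\cdot(v-y),
\]
and one oracle call gives the value and a supergradient of this concave objective. After $b$ calls, the center-of-gravity method has error at most $(1-1/e)^{b/n}$ times the range of the objective \cite[Theorem 2.1]{Bubeck}. For $b=O(n\log T')$ the error is at most $D/T'^2$.

The same run is valid for the convex hull $\mP'$ of the answers in place of $\mK$. Hence $\dist(y,\mP')\le\dist(y,\mK)+D/T'^2$, and
\[
\|\Pi_{\mP'}y-\Pi_\mK y\|^2\le\dist(y,\mP')^2-\dist(y,\mK)^2\le(3D/T')^2 .
\]

Let $y_t=\frac1t\sum_{j\le t}(x_j-g_j/\sigma)$. The helper works in batches of $b$ rounds. In each batch it approximately projects the last $y_t$ available before the batch, and it plays the result throughout the next batch. In the first two batches it plays $0$. Then $\|x_t-\Pi_\mK y_t\|\le6Db/t+3D/T'$.

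The point $\Pi_\mK y_t$ minimizes $\sum_{j\le t}\big(g_j\cdot(x-x_j)+\frac\sigma2\|x-x_j\|^2\big)$ over $\mK$. By the be-the-leader lemma \cite{KV}, the helper's regret is at most $G\sum_t\|x_t-\Pi_\mK y_t\|=O(GDb\log T')$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that the additive terms in Theorems \ref{thm:main} and \ref{thm:sc} have the right exponents. We also show that the first part of Theorem \ref{thm:main} needs both smoothness and randomization.

\begin{theorem}\label{thm:lower}
Let $n$ and $T$ exceed an absolute constant. For every learner with one oracle call per round, and in each case below, there are a polytope in $\reals^n$ and a fixed loss sequence on which the expected regret is as stated. The parameters $D,G$, and where relevant $\alpha,\beta,\sigma$, are positive absolute constants.
\begin{enumerate}
\item Exp-concave losses: $\Omega(\min\{T^{3/4},n^{3/2}\})$.
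\item Losses that are squares of affine functions, if the learner is deterministic: $\Omega(\min\{T^{3/4},n^{3/2}\})$.
\item Smooth exp-concave losses: $\Omega(\min\{T^{2/3},n\})$.
\item Smooth strongly convex losses: $\Omega(\min\{T^{1/2},n\})$.
\end{enumerate}
\end{theorem}

The polytope is $\mK=[0,\delta]^m\times\mathcal S_k$, where $\mathcal S_k$ is the probability simplex in $\reals^k$ and $m\delta^2\le1$. We may take $D=2$. The known point is a vertex; we do not translate it to the origin here. The oracle returns vertices and breaks ties by a fixed order.

\begin{lemma}\label{lem:hull}
On each fixed loss sequence, with probability one the learner always plays in the convex hull of the vertices it has seen.
\end{lemma}

\begin{proof}
Let $V$ be a set of vertices that contains the known point. Equip $\conv V$ with the oracle that uses the same order. On the event that all answers up to round $t$ lie in $V$, the runs on $\mK$ and on $\conv V$ coincide. Feasibility on the second instance forces $x_t\in\conv V$ almost surely on this event. There are finitely many sets $V$.
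\end{proof}

Draw $s\in\{0,1\}^m$ uniformly and let $u=(\delta s,\mathbf 1/k)\in\mK$. For $(x,y)\in\mK$, let $e_i(x)$ equal $x_i/\delta$ if $s_i=0$, and $1-x_i/\delta$ if $s_i=1$. The game has $m$ epochs of $L$ rounds each. The losses of epoch $b$ will depend on $s$ only through the affine function
\[
E_b(x)=\sum_{i=1}^b(b-i+1)^{-2/3}e_i(x).
\]
This function is nonnegative on $\mK$ and vanishes at $u$. The function $\delta E_b$ is $2$-Lipschitz, since $\sum_{j\geq1}j^{-4/3}\le4$.

Each new bit makes many of the old vertices useless, while approaching the center of the simplex takes many useful ones. To make this precise, let $C_0=\lceil\sum_{j\ge0}\exp(1-j^{1/3}/4)\rceil$ and $k=8C_0L$.

\begin{lemma}\label{lem:epoch}
For each $b$, with probability at least $1/2$, every point $(x,y)$ played in epoch $b$ satisfies $E_b(x)\ge\frac12$ or $\|y-\mathbf 1/k\|\ge\frac1{2\sqrt k}$.
\end{lemma}

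\begin{proof}
Call a vertex useful if $E_b<1$ at it. A vertex obtained in epoch $b-j$ is independent of the $j$ bits $s_{b-j+1},\dots,s_b$; the known point counts as obtained in epoch $0$. By Markov's inequality applied to $e^{-E_b}$, it is useful with probability at most
\[
e\prod_{l=1}^j\frac{1+\exp(-l^{-2/3})}2\le e\prod_{l=1}^j\exp(-l^{-2/3}/4)\le\exp(1-j^{1/3}/4).
\]
So the expected number of useful vertices seen by the end of epoch $b$ is at most $C_0L$. With probability at least $1/2$ there are at most $k/4$ of them.

On this event, write a played point as a convex combination of vertices seen. If at least half of the weight is on vertices that are not useful, then $E_b(x)\ge1/2$. Otherwise $y$ has mass at least $1/2$ on at most $k/4$ coordinates. On these coordinates $y-\mathbf 1/k$ sums to at least $1/4$, and Cauchy--Schwarz gives the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
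For $a\in\{1,2\}$ put
\[
\phi_b(x,y)=\delta E_b(x)+\|y-\mathbf 1/k\|^a,\qquad\delta=k^{-a/2}.
\]
Then $\phi_b\ge0$ on $\mK$ and $\phi_b(u)=0$. By Lemma \ref{lem:epoch}, the learner's expected value of $\phi_b$ is at least $\delta/8$ in each round of epoch $b$.

Let $C\ge1$ be an absolute constant that bounds $|\phi_b|$ within distance $2$ of $\mK$. The loss $(C+\phi_b)^2$ is convex and $O(1)$-Lipschitz there, and it has an $O(1)$-Lipschitz gradient if $a=2$. It is exp-concave with $\alpha=1/(8C^2)$, because $t\mapsto e^{-\alpha t^2}$ is concave and decreasing on $[0,2C]$. Its value exceeds its value at $u$ by at least $\phi_b$. These losses therefore force expected regret at least $mL\delta/8$.

In each case below we take $L$ as large as the constraints $m+k\le n$ and $mL\le T$ allow. Unused coordinates are set to zero. Unused rounds receive a loss of the relevant class that is minimized at $u$. By averaging, some fixed $s$ attains the bound.

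\emph{Part 1.} Take $a=1$ and $m=k$. The regret is $\Omega(k^{3/2})$, with $k=\Omega(\min\{\sqrt T,n\})$.

\emph{Part 2.} Use the parameters of part 1. When the learner plays $w_t$, replace $\phi_b$ by its linearization at $w_t$. Since $\phi_b$ is positively homogeneous around $u$, this linearization is $g_t\cdot(w-u)$, where $g_t$ is a subgradient of $\phi_b$ at $w_t$. The loss $(C+g_t\cdot(w-u))^2$ has the same values at $w_t$ and at $u$ as before. It is determined by $w_t$ and $s_1,\dots,s_b$, so Lemma \ref{lem:epoch} still applies. For a deterministic learner and a fixed $s$, this loss sequence can be computed in advance.

\emph{Part 3.} Take $a=2$ and $m=k^2$. The regret is $\Omega(k^2)$, with $k=\Omega(\min\{T^{1/3},\sqrt n\})$.

\emph{Part 4.} Take $a=2$ and $m=k$, and use the smooth and strongly convex loss $\phi_b(x,y)+\frac1{16}\|x\|^2$. In each round the learner pays at least $\frac1{8k}$ in expectation, and $u$ pays at most $\frac1{16k}$. The regret is $\Omega(k)$, with $k=\Omega(\min\{\sqrt T,n\})$.
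\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:net}}

We use the double-sampling argument of \cite{HW}. For $0\le s\le D$ let
\[
\pi(s)=\sup_{\|d\|\le1}\nu\Big\{v:\ d\cdot v<\min_{x\in\mP}d\cdot x-s\Big\}.
\]

Given $2J$ indexed points of $\mK$, call a family $\mathcal F$ of index sets \emph{$s$-separating} if it has the following property. Whenever $\|d\|\le1$, $b\in\reals$, and the two sets
\[
U=\{j:d\cdot v_j\ge b\},\qquad V=\{j:d\cdot v_j<b-s\}
\]
are nonempty, some member of $\mathcal F$ contains $V$ and avoids $U$.

The traces of open halfspaces form such a family. By Sauer's lemma it has at most $(2J+1)^{n+1}$ members.

For $s>0$ there is a second family. The differences $v_i-v_j$ with $i\in U$ and $j\in V$ have norm at most $D$, and their inner product with $d$ exceeds $s$. By the perceptron theorem \cite{Novikoff}, some sum $w$ of at most $D^2/s^2$ of them has positive inner product with all of them. So the sets $\{j:w\cdot v_j\le w\cdot v_l\}$, taken over all indices $l$ and all sums $w$ of that many differences of points, form an $s$-separating family. It has at most $(2J)^{2D^2/s^2+1}$ members. Let $F(s)$ be the smaller of the two bounds.

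Suppose that $\pi(s)>\varepsilon\ge8/J$, and draw $J$ further samples. By Chebyshev's inequality, with probability at least $1/2$ the witnessing halfspace contains at least $\varepsilon J/2$ of them. In that case some member of $\mathcal F$ has at least $\varepsilon J/2$ elements, all in the second sample. Now fix the $2J$ points and assign them to the two samples at random. A fixed set of that size falls entirely in the second sample with probability at most $2^{-\varepsilon J/2}$. Hence
\[
\Pr[\pi(s)>\varepsilon]\le2F(s)\,2^{-\varepsilon J/2}.
\]
The case $s=0$ is the first part of the lemma.

Integrating over $\varepsilon$ gives $\E\pi(s)=O(\min\{n,D^2/s^2\}\log(2J)/J)$. For $\|d\|\le1$ and $b=\min_{x\in\mP}d\cdot x$,
\[
b-\psi_\nu(d)\le2\,\E_{v\sim\nu}(b-d\cdot v)_+\le2\int_0^D\pi(s)\,ds .
\]
The second part follows because $\int_0^D\min\{n,D^2/s^2\}\,ds\le2D\sqrt n$. \qed

\end{document}
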